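\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\PR}[1]{\mathsf{P}\!\left(#1\right)}
\newcommand{\Real}{\mathbb{R}}
\DeclareMathOperator{\asinh}{asinh}

\title{\LARGE\bf Optimal exponential rates with unknown sharpness\\ for stochastic variational inequality problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study stochastic variational inequalities on a compact convex set whose solution is unique and weakly sharp with parameter $\alpha$. The noise is only assumed to have variance at most $\nu^2$. For this class, Yousefian, Nedi\'c and Shanbhag proved almost-sure convergence and a mean-squared error of order $1/k$ after $k$ samples. We show that the optimal rate is exponential, and we find its exact base. Our first scheme reaches the solution after finitely many samples, almost surely, and its mean-squared error is at most $(1+\alpha^2/\nu^2)^{-k/2+o(k)}$. It does not use $\alpha$, yet no method can achieve a smaller base, even when $\alpha$ is given. This scheme requires fixed-point computations. Our second scheme takes one sample and one projection per iteration, and it does not use $\alpha$ either. When the samples have second moment at most $G^2$, it satisfies an explicit dimension-free bound of the form $(1-\alpha^2/G^2)^{k/2-o(k)}$, whose base is optimal for that model.
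\end{abstract}

\section{Introduction}
Variational inequalities (VIs) give a common description of convex programs, saddle-point problems and Nash equilibria \cite{FP}. In the stochastic version, the mapping $F(x)=\EXP{\Phi(x,\xi)}$ is accessible only through samples $\Phi(x,\xi)$, and one seeks a point $x^*$ of a set $X\subset\Real^n$ with
\begin{equation}\label{VI}
F(x^*)^T(x-x^*)\ge0\qquad\text{for all }x\in X.
\end{equation}
A unique solution is \emph{weakly sharp} with parameter $\alpha>0$ if the left-hand side of \eqref{VI} is at least $\alpha\|x-x^*\|$ \cite{MZ98}. Yousefian, Nedi\'c and Shanbhag \cite[Theorem 2]{YNS} treated this case for a compact convex set, a continuous strictly monotone mapping, and noise of variance at most $\nu^2$. Their smoothed extragradient method converges almost surely and satisfies $\EXP{\|x_k-x^*\|^2}={\cal O}(1/k)$. Its stepsizes depend on $\alpha$, $\nu$ and bounds on $X$ and $F$. Other polynomial rates under weak sharpness appear in \cite{KS,IJT}.

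Several results show that sharpness permits more. Dual averaging reaches sharp solutions in finitely many steps almost surely \cite{MZ19,ZMBBG}. For convex programs with light-tailed data, sample average approximation returns a sharp solution with probability tending to one exponentially \cite{SH}. For sharp minimization with finite second moments, Davis, Drusvyatskiy and Charisopoulos \cite[Theorem 2.2]{DDC} reach distance $\epsilon$ with probability $1-\delta$ from ${\cal O}(\log(1/\epsilon)\log(\log(1/\epsilon)/\delta))$ samples. Taking $\delta=\epsilon^2$ gives a mean-squared error of $\exp(-\Omega(\sqrt k))$. Law, Walton and Yang \cite{LWY} prove exponential concentration and linear convergence under sub-exponential noise, and they note that asymptotic optimality in the sharp regime appears to be open. Van Parys \cite{vP} finds optimal failure exponents for subgradient methods in a different limit, where the number of steps is fixed and the noise vanishes.

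In this paper we determine the optimal exponent for the problem class of \cite[Theorem 2]{YNS}. Let
\[
\rho(a)\triangleq\left(1+a^2/\nu^2\right)^{-1/2}.
\]
Our contributions are the following.

\noindent(1) \textit{The exact rate:} We give a method whose $k$th query point satisfies $\PR{x_k\ne x^*}\le\rho(\alpha)^{k-o(k)}$. The same bound follows for the mean-squared error. The base does not depend on the dimension or on the sizes of $X$ and $F$, and monotonicity can be relaxed. On every polytope, we show that no method has a smaller base.

\noindent(2) \textit{Adaptation to the sharpness at no cost:} The method uses only $X$ and $\nu$. Thus a single method is optimal for all values of $\alpha$. This rests on an exponential inequality (Lemma~\ref{lem:key}) in which one score function certifies deviations of every size with the best possible exponent.

\noindent(3) \textit{A single-loop scheme:} Given only $X$ and a bound $G^2$ on the second moment of the samples, a projection method attains the base $\sqrt{1-\alpha^2/G^2}$, which is optimal in terms of $\alpha$ and $G$. Its error bound is explicit and holds for every $k$.

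The quantity $\rho(\alpha)$ is known in statistics. It is the largest Hellinger affinity between two laws with means $\pm\alpha$ and variance $\nu^2$ \cite{Nish}, and it governs the estimation of a scalar mean to a prescribed margin \cite{DM,vPZ}. Our lower bound is the corresponding two-point argument. The upper bound is harder because the margin is unknown, the law of a sample depends on where it is taken, and no fixed fraction of the samples can be spent on the search.

We build on several existing ideas. Scores of logarithmic growth are due to Catoni \cite{Cat}, and joint equations for location and scale to Huber \cite{Hub}. Our query points are chosen by the fixed-point argument of deterministic calibration and defensive forecasting \cite{KF,VTS}. The second scheme combines dual averaging \cite{Nes} with weights of the kind used in empirical likelihood \cite{Owen}, and its analysis uses an auxiliary sequence as in \cite{NJLS}.

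Section~\ref{sec:I} presents the first scheme, its rate and the lower bound. Section~\ref{sec:II} treats the single-loop scheme, and Section~\ref{sec:conc} discusses limitations.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\Pi_S$ for the projection onto a closed convex set $S$, and $B_R$ for the closed ball of radius $R$ about the origin. A vector $c$ \emph{supports} $x\in X$ if $c^T(y-x)\ge0$ for all $y\in X$, or equivalently if $x=\Pi_X(x-c)$. We let $D$ be the diameter of $X$, $C\triangleq\max_X\|F\|$, and $\omega(r)\triangleq\max\{\|F(x)-F(y)\|:x,y\in X,\ \|x-y\|\le r\}$. The $k$th sample is $\Phi(x_k,\xi_k)$.

\section{Calibrated Sampling Method}\label{sec:I}
The method works in stages. Each stage selects a point, together with a forecast of $F$ that supports it. It then samples at that point for as long as the data are consistent with the point being the solution. Dividing $\Phi$ by $\nu$ changes neither the solution nor $\alpha/\nu$, so we take $\nu=1$ until the end of the proof of Theorem~\ref{thm:main}.

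\emph{Scores.} Let $h(\phi)\triangleq\phi\coth\phi$, with $h(0)=1$. For $\theta>0$ and $y\in\Real^n$, define
\[
\Lambda_\theta(y)\triangleq\Big(\phi\,\frac{y}{\|y\|},\ h(\phi)-h(\theta)\Big)\in\Real^{n+1},\qquad\text{where }\phi=\asinh(\|y\|\tanh\theta).
\]
The first component is zero when $y=0$. For an integer \emph{level} $R\ge2$, a forecast is a pair $w=(c,\theta)$ in $W_R\triangleq B_R\times[1/R,2R]$. Its score on a sample $g$ is
\begin{equation}\label{score}
\Psi_R(g,w)\triangleq\Lambda_\theta\big(\Pi_{B_R}(g)-c\big)+\big(0,\ h(\theta)\max\{2-R\theta,0\}\big).
\end{equation}
Let $R(m)\triangleq\lfloor\log_2m\rfloor+2$. The \emph{estimate} from samples $g_1,\dots,g_m$ is a solution $\hat w_m=(\hat c_m,\hat\theta_m)\in W_{R(m)}$ of
\begin{equation}\label{est}
\sum_{t=1}^m\Psi_{R(m)}(g_t,\hat w_m)=0.
\end{equation}
Lemma~\ref{lem:score} shows that a solution exists.

\emph{Memory.} For each $R$, fix a maximal $R^{-7}$-separated subset of $X\times W_R$. Call its elements $\zeta_i=(x^i,w^i)$ \emph{nodes}, and write $w^i=(c^i,\theta^i)$. A volume comparison shows that there are $N_R={\cal O}(R^{16n+8})$ nodes. For $z\in X\times W_R$, let the weights $\pi_i(z)$ be proportional to $\max\{2R^{-7}-\|z-\zeta_i\|,0\}$ and sum to one. They are continuous in $z$. Each node holds a vector $S_i\in\Real^{n+1}$, initially zero.

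\emph{Stage $j=1,2,\dots$} uses the nodes of level $R=R(j)$ and has three steps.
\begin{enumerate}
\item Choose $z_j=(\bar x_j,w_j)\in X\times W_R$, where $w_j=(c_j,\theta_j)$, such that
\begin{equation}\label{fp}
\bar x_j=\Pi_X(\bar x_j-c_j),\qquad w_j=\Pi_{W_R}\Big(w_j+\sum_i\pi_i(z_j)S_i\Big).
\end{equation}
\item Draw fresh samples $g_1,g_2,\dots$ at $\bar x_j$. End the stage at the first $m\ge j$ for which $\hat c_m$ does not support $\bar x_j$. This $m$ is the \emph{length} of the stage, and it may be infinite.
\item If the length is exactly $j$, call the stage \emph{short} and replace each $S_i$ by $S_i+\pi_i(z_j)Y_j$, where $Y_j\triangleq\sum_{t=1}^j\Psi_R(g_t,w_j)$.
\end{enumerate}
Brouwer's theorem gives a solution of \eqref{fp}. In \eqref{est} and \eqref{fp} we take the lexicographically smallest solution, which is a measurable choice. The iterate $x_k$ is the point at which the $k$th sample overall is drawn.

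\begin{assumption}\label{as:1}
(a) The set $X$ is compact and convex, with $D>0$. (b) The mapping $F$ is continuous on $X$. (c) There are $x^*\in X$ and $\alpha>0$ such that $F(x)^T(x-x^*)\ge\alpha\|x-x^*\|$ for all $x\in X$.
\end{assumption}

\begin{assumption}\label{as:2}
The mapping $\Phi$ is measurable and $\xi_1,\xi_2,\dots$ are i.i.d. For some $\nu>0$ and all $x\in X$, we have $\EXP{\Phi(x,\xi)}=F(x)$ and $\EXP{\|\Phi(x,\xi)-F(x)\|^2}\le\nu^2$.
\end{assumption}

These conditions hold in the setting of \cite[Theorem 2]{YNS}, unless $X$ is a single point. Continuity is part of the definition of weak sharpness used there. Part (c) follows from weak sharpness because monotonicity gives $F(x)^T(x-x^*)\ge F(x^*)^T(x-x^*)$. We make no further use of monotonicity.

\begin{lemma}[Supporting vectors]\label{lem:support}
Let Assumption~\ref{as:1} hold.
\begin{itemize}
\item[(a)] If $c$ supports a point $x\ne x^*$, then $\|c-F(x)\|\ge\alpha$.
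\item[(b)] If $c$ does not support $x^*$, then $\|c-F(x^*)\|>\alpha$.
\end{itemize}
In particular, $x^*$ is the unique solution of \eqref{VI}.
\end{lemma}
\begin{proof}
In (a) we have $(F(x)-c)^T(x-x^*)\ge\alpha\|x-x^*\|$. For (b), apply Assumption~\ref{as:1}(c) at $x^*+t(y-x^*)$ and let $t\downarrow0$. This gives $F(x^*)^T(y-x^*)\ge\alpha\|y-x^*\|$ for all $y\in X$, so every vector within distance $\alpha$ of $F(x^*)$ supports $x^*$.
\end{proof}

We need some properties of $h$ on $(0,\infty)$. The classical expansion $h(\phi)=1+\sum_{i\ge1}2\phi^2/(\phi^2+\pi^2i^2)$ shows that $h$ is increasing and concave as a function of $\phi^2$, and that
\begin{equation}\label{h1}
(h(\phi)-1)/\phi^2\quad\text{and}\quad h'(\phi)/\phi\quad\text{are positive and decreasing.}
\end{equation}
Differentiation gives $h'=(\sinh\phi\cosh\phi-\phi)/\sinh^2\phi$ and $h''=2(h-1)/\sinh^2\phi$. Hence $h'$ increases from $0$ to $1$, and
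\begin{equation}\label{h2}
\frac{\phi h''(\phi)}{h'(\phi)}=\frac{2(h(\phi)-1)/\phi^2}{(\sinh\phi\cosh\phi-\phi)/\phi^3}\quad\text{is decreasing,}
\end{equation}
because the denominator is a power series with nonnegative coefficients.

The next lemma is the source of the adaptivity. Its bound is optimal for each deviation $e$, whatever the value of $\theta$.

\begin{lemma}[An exponential inequality for all deviations]\label{lem:key}
Let $\theta>0$ and $e\in\Real^n\setminus\{0\}$. There is $T\in\Real^{n+1}$ such that
\[
\EXP{\exp\big(-T^T\Lambda_\theta(Y)\big)}\le\frac{1+\delta+\delta^2}{\sqrt{1+\|e\|^2}}
\]
for every $\delta\ge0$ and every random vector $Y$ with $\|\mathsf EY-e\|\le\delta$ and $\EXP{\|Y-\mathsf EY\|^2}\le1$. Moreover, $\|T\|\le2\max\{1,\|e\|/\theta\}^2$, and the last coordinate of $T$ is nonnegative if $\|e\|\ge\sinh\theta$.
\end{lemma}
\begin{proof}
Let $\kappa=\tanh\theta$, $u=e/\|e\|$, $\eta=\asinh\|e\|$ and $\psi=\asinh(\tanh\theta\cosh\eta)$. The number $\psi$ lies between $\theta$ and $\eta$. Define
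\[
s=\frac\eta\psi,\qquad\beta=\int_1^s\frac{h'(t\theta)}{h'(\theta)}\,dt,\qquad T=(su,\beta).
\]
Then $s\le\max\{1,\|e\|/\theta\}$. The integrand is positive and at most $\max\{1,t\}$, so $|\beta|\le\max\{1,s^2\}$. If $\eta\ge\theta$, then $s\ge1$ and $\beta\ge0$. This proves the last sentence of the lemma.

Fix $y$ and let $\sinh\phi=\kappa\|y\|$. Expressions at $\phi=0$ are understood as limits. By convexity, $\exp(-s\phi\,t)\le\cosh(s\phi)-t\sinh(s\phi)$ for $|t|\le1$. Taking $t=u^Ty/\|y\|$ gives
\begin{equation}\label{k1}
\exp\big(-T^T\Lambda_\theta(y)\big)\le
\underbrace{\frac{\sinh(s\phi)}{\sinh\phi}\exp\big(-\beta(h(\phi)-h(\theta))\big)}_{\text{Term 1}}\ 
\underbrace{\big(\sinh\phi\,\coth(s\phi)-\kappa u^Ty\big)}_{\text{Term 2}}.
\end{equation}
Both terms are positive. The derivative of the logarithm of Term 1 with respect to $\phi$ is
\[
\frac{h(s\phi)-h(\phi)}{\phi}-\beta h'(\phi)=h'(\phi)\left(\int_1^s\frac{h'(t\phi)}{h'(\phi)}\,dt-\beta\right).
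\]
By \eqref{h2}, the ratio $h'(t\phi)/h'(\phi)$ decreases in $\phi$ when $t>1$ and increases when $t<1$. The oriented integral is therefore nonincreasing in $\phi$, both for $s\ge1$ and for $s<1$. It equals $\beta$ at $\phi=\theta$. Hence Term 1 is largest at $\phi=\theta$, where its value is $\sinh(s\theta)/\sinh\theta$.

For Term 2, write $f(v)=\sinh\phi\,\coth(s\phi)$ with $v=\sinh^2\phi=\kappa^2\|y\|^2$. Then
\[
2f'(v)=\frac{\coth(s\phi)}{\sinh\phi}-\frac{s}{\cosh\phi\,\sinh^2(s\phi)}
=\frac{h'(s\phi)}{\phi}\cdot\frac{\phi}{\sinh\phi}+\frac{h(\phi)-1}{\phi^2}\cdot\frac{s}{\cosh\phi}\cdot\frac{\phi^2}{\sinh^2(s\phi)}.
\]
By \eqref{h1}, every factor on the right is positive and decreasing in $\phi$, so $f$ is increasing and concave. We bound $f$ by its tangent at $v_0=\sinh^2\psi=\kappa^2(1+\|e\|^2)$. Then \eqref{k1} yields
\[
\exp\big(-T^T\Lambda_\theta(y)\big)\le q(y)\triangleq\frac{\sinh(s\theta)}{\sinh\theta}\Big(f(v_0)+f'(v_0)(\kappa^2\|y\|^2-v_0)-\kappa u^Ty\Big).
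\]
Write $q(y)=q_0+q_1^T(y-e)+q_2\|y-e\|^2$. Since $q\ge0$ on $\Real^n$, we have $q_0,q_2\ge0$ and $\|q_1\|\le2\sqrt{q_0q_2}\le q_0+q_2$. Therefore
\[
\EXP{q(Y)}\le(q_0+q_2)(1+\delta+\delta^2).
\]
As $s\psi=\eta$, we have $f(v_0)=\kappa\cosh\eta\coth\eta$, and so
\begin{equation}\label{k2}
q_0+q_2=\frac{\sinh(s\theta)}{\sinh\theta}\big(f(v_0)-\kappa\sinh\eta\big)=\frac{\sinh(s\theta)}{\cosh\theta\,\sinh\eta}.
\end{equation}

Finally, let $\psi'=\asinh(\tanh\eta\cosh\theta)$. Both $\psi$ and $\psi'$ lie between $\theta$ and $\eta$, and $\sinh\psi\sinh\psi'=\sinh\theta\sinh\eta$. The function $t\mapsto\log\asinh(\exp t)$ is concave, since its derivative is $1/h(\asinh(\exp t))$. It follows that $\psi\psi'\ge\theta\eta$, that is, $s\theta\le\psi'$. Thus $\sinh(s\theta)\le\tanh\eta\cosh\theta$, and \eqref{k2} is at most $1/\cosh\eta=(1+\|e\|^2)^{-1/2}$.
\end{proof}

From now on, fix $\lambda\in(\rho(\alpha),1)$, and choose $a\in(0,\alpha)$ with $\rho(a)<\lambda$. These numbers enter only the analysis. The letter $K$ denotes constants that may depend on the problem, $a$ and $\lambda$, but not on $R$, $m$, $j$ or $k$. We call a node \emph{inaccurate} if $\|F(x^i)-c^i\|\ge a$.

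\begin{lemma}[Properties of the scores]\label{lem:score}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $\nu=1$.
\begin{itemize}
\item[(a)] For every $g$, the function $\Psi_R(g,\cdot)$ is bounded by $KR$ and is $KR^2$-Lipschitz on $W_R$.
\item[(b)] If $w=\Pi_{W_R}(w+v)$, then $v^T\Psi_R(g,w)\le0$ for every $g$. Equation \eqref{est} has a solution.
\item[(c)] There is $R_0$ such that the following holds for all $R\ge R_0$. First, $\omega(2R^{-7})+2R^{-7}\le\alpha-a$. Second, each inaccurate node has a deterministic vector $T_i$ with $\|T_i\|\le KR^4$ such that
\[
M_i(g)\triangleq\max\big\{\exp(-T_i^T\Psi_R(g,w)):w\in W_R,\ \|w-w^i\|\le2R^{-7}\big\}
\]
satisfies $\EXP{M_i(\Phi(x,\xi))}\le\lambda$ for all $x\in X$ with $\|x-x^i\|\le2R^{-7}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The vector $p=(\Pi_{B_R}(g)-c)\tanh\theta$ has norm at most $2R$ and is $(1+2R)$-Lipschitz in $w$. The maps $p\mapsto\asinh(\|p\|)\,p/\|p\|$ and $h$ are $1$-Lipschitz, and $h(\theta)\le1+2R$. The factor $\max\{2-R\theta,0\}$ lies in $[0,1]$ and is $R$-Lipschitz. These facts give (a).

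(b) Write $v=(v_c,v_\theta)$. We have $v_c^T(\Pi_{B_R}(g)-c)\le0$, and the first component of $\Psi_R$ is a nonnegative multiple of $\Pi_{B_R}(g)-c$. If $v_\theta<0$, then $\theta=1/R$, and the last component of $\Psi_R$ equals $h(\phi)>0$. If $v_\theta>0$, then $\theta=2R$ and $\sinh\phi\le\theta\tanh\theta\le\sinh\theta$, so the last component equals $h(\phi)-h(\theta)\le0$. This proves the inequality.

Now let $V(w)=\sum_t\Psi_R(g_t,w)$. By Brouwer's theorem, some $w$ satisfies $w=\Pi_{W_R}(w+V(w))$. The inequality just proved gives $V(w)^TV(w)\le0$, so $V(w)=0$.

(c) The first claim follows from the uniform continuity of $F$. For the second, take $T_i$ from Lemma~\ref{lem:key} with $\theta=\theta^i$ and $e=F(x^i)-c^i$. Since $\|e\|/\theta^i\le(C+R)R$, we have $\|T_i\|\le KR^4$. Let $R$ be so large that $\sinh(2/R)\le a$. The last term of \eqref{score} is nonzero at $w^i$ only if $\theta^i<2/R$, and in that case the last coordinate of $T_i$ is nonnegative. Together with (a), this gives
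\[
M_i(\Phi(x,\xi))\le\exp(K/R)\exp\big(-T_i^T\Lambda_{\theta^i}(Y)\big),\qquad Y\triangleq\Pi_{B_R}(\Phi(x,\xi))-c^i.
\]
The variance of a random vector is half the mean squared distance between two independent copies. Projection therefore cannot increase it, and $Y$ has variance at most one. Also,
\[
\|\mathsf EY-e\|\le\omega(2R^{-7})+\EXP{\|\Phi(x,\xi)\|\mathbf 1_{\{\|\Phi(x,\xi)\|>R\}}}\le\omega(2R^{-7})+\frac{C^2+1}{R}\triangleq\delta_R.
\]
Lemma~\ref{lem:key} bounds $\EXP{M_i(\Phi(x,\xi))}$ by $\exp(K/R)(1+\delta_R+\delta_R^2)\rho(a)$, which tends to $\rho(a)<\lambda$.
\end{proof}

\begin{proposition}[Error bound for the estimate]\label{prop:est}
Under the assumptions of Lemma~\ref{lem:score}, let $\hat c_m$ be computed from $m$ independent samples at a point $x\in X$. Then $\PR{\|\hat c_m-F(x)\|\ge\alpha}\le Km\lambda^m$, with $K$ independent of $x$.
\end{proposition}
\begin{proof}
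By enlarging $K$, we may assume $R=R(m)\ge R_0$. Suppose that $\|\hat c_m-F(x)\|\ge\alpha$. Some node $\zeta_i$ is within $R^{-7}$ of $(x,\hat w_m)$, and it is inaccurate by the first claim of Lemma~\ref{lem:score}(c). By \eqref{est}, we have $\prod_{t=1}^mM_i(g_t)\ge1$. For each fixed inaccurate node with $\|x-x^i\|\le R^{-7}$, Markov's inequality bounds the probability of this event by $\lambda^m$. The number of nodes is $N_{R(m)}\le Km$.
\end{proof}

\begin{theorem}[Optimal rate of convergence for $x_k$]\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. The calibrated sampling method, which uses only $X$ and $\nu$, has the following properties.
\begin{itemize}
\item[(a)] $\displaystyle\limsup_{k\to\infty}\PR{x_k\ne x^*}^{1/k}\le\left(1+\alpha^2/\nu^2\right)^{-1/2}$.
\item[(b)] $\EXP{\|x_k-x^*\|^2}\le D^2\left(1+\alpha^2/\nu^2\right)^{-k/2+o(k)}$.
\item[(c)] Almost surely, $x_k=x^*$ for all sufficiently large $k$.
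\end{itemize}
\end{theorem}
\begin{proof}
Parts (b) and (c) follow from (a), the bound $\|x_k-x^*\|\le D$ and the Borel--Cantelli lemma. We prove (a).

Set $T_i=0$ at the nodes not covered by Lemma~\ref{lem:score}(c). For stage $j$, define $Q_j\triangleq\sum_i\pi_i(z_j)T_i^TY_j$, where the sum is over the nodes of level $R(j)$.

Fix $k\ge2$, an integer $J\ge0$, and integers $m_j\ge j$ for $j\le J$, such that $m\triangleq k-\sum_{j\le J}m_j\ge0$. Necessarily $J\le\sqrt{2k}$, so for given $k$ there are at most $(k+1)^{\sqrt{2k}}$ such choices. For $j\le J$, let $E_j$ be the event that stage $j$ has length $m_j$. Let $E_{J+1}$ be the event that $\bar x_{J+1}\ne x^*$ and stage $J+1$ has length greater than $m$. The event $\{x_{k+1}\ne x^*\}$ is the union, over all choices, of the events $E=E_1\cap\dots\cap E_{J+1}$.

\emph{Step 1: a pathwise bound.} By \eqref{fp} and Lemma~\ref{lem:score}(b), we have $\sum_i\pi_i(z_j)S_i^TY_j\le0$. Hence the update after a short stage raises $\sum_i\|S_i\|^2$ by at most $\|Y_j\|^2\le KR^2j^2$. The sum of $Q_j$ over the short stages $j\le J$ of level $R$ equals $\sum_iT_i^TS_i$, with the $S_i$ evaluated after stage $J$. By the Cauchy--Schwarz inequality, this is at most $KR^5\sqrt{N_R}\,J^{3/2}$. Adding over the levels, we obtain on $E$ that
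\begin{equation}\label{path}
\sum_{j\le J:\ m_j=j}Q_j\le A_k\triangleq Kk^{3/4}(\log k)^{8n+10}.
\end{equation}

\emph{Step 2: one stage.} Let $V_j=\mathbf 1_{E_j}\exp(-Q_j)$ if $j\le J$ and $m_j=j$. Let $V_j=\mathbf 1_{E_j}$ for all other $j\le J+1$. On $E_1\cap\dots\cap E_{j-1}$, stage $j$ starts at a deterministic time. We write $\mathsf E_j$ for expectation given the history up to that time. Under this conditioning, $z_j$ is fixed and the samples of the stage are i.i.d. We claim that
\begin{equation}\label{stage}
\mathsf E_j[V_j]\le Kk\lambda^{m_j}\quad(j\le J),\qquad\mathsf E_{J+1}[V_{J+1}]\le Kk\lambda^{m-J}.
\end{equation}

Suppose first that $j\le J$ and $m_j>j$. If $\bar x_j=x^*$, then $E_j$ implies that $\hat c_{m_j}$ does not support $x^*$. If $\bar x_j\ne x^*$, then $E_j$ implies that $\hat c_{m_j-1}$ supports $\bar x_j$. In either case, Lemma~\ref{lem:support} shows that the estimate in question is at distance at least $\alpha$ from $F(\bar x_j)$. Proposition~\ref{prop:est} gives the claim.

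Suppose next that $j\le J$ and $m_j=j$. Only finitely many $j$ have $R(j)<R_0$. For these $Q_j=0$, and the claim holds after enlarging $K$. For the others, convexity gives
\[
\mathsf E_j[V_j]\le\sum_i\pi_i(z_j)\,\mathsf E_j\big[\mathbf 1_{E_j}\exp(-T_i^TY_j)\big].
\]
Consider a node with $\pi_i(z_j)>0$. If it is inaccurate, the expectation on the right is at most $\lambda^j$ by Lemma~\ref{lem:score}(c). Otherwise $T_i=0$ and $\|F(\bar x_j)-c_j\|<\alpha$. Since $c_j$ supports $\bar x_j$ by \eqref{fp}, Lemma~\ref{lem:support}(a) forces $\bar x_j=x^*$. Then $E_j$ implies that $\hat c_j$ does not support $x^*$, and this has probability at most $Kj\lambda^j$. The claim follows.

Finally, consider stage $J+1$. If $m\ge J+1$, then $E_{J+1}$ implies that $\hat c_m$ supports $\bar x_{J+1}\ne x^*$, so Lemma~\ref{lem:support}(a) and Proposition~\ref{prop:est} apply. If $m\le J$, then $V_{J+1}\le1\le\lambda^{m-J}$. This proves \eqref{stage}.

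\emph{Step 3: conclusion.} By \eqref{path}, we have $\mathbf 1_E\le\exp(A_k)\prod_{j\le J+1}V_j$. Conditioning successively and using \eqref{stage} gives $\PR E\le\exp(A_k)(Kk)^{J+1}\lambda^{k-J}$. Summing over the choices, we get
\[
\PR{x_{k+1}\ne x^*}\le\lambda^k\exp\big(A_k+K\sqrt k\log k\big).
\]
Since $A_k=o(k)$, and since the method does not depend on $\lambda\in(\rho(\alpha),1)$, part (a) follows.
\end{proof}

We now show that the base cannot be lowered. In the next theorem, a method may be randomized, may query any points of $\Real^n$, and may know the two problems in advance.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $X$ be a polytope with an edge $[v_+,v_-]$ of length $\ell>0$, and let $\alpha,\nu>0$ and $\delta\ge0$. There are two problems satisfying Assumptions~\ref{as:1} and~\ref{as:2}, with solutions $v_+$ and $v_-$, that have the following properties. Their noise is bounded. Their mappings are affine and monotone, and strongly monotone if $\delta>0$. For every $k\ge1$, any point $\hat x$ computed from $k$ samples satisfies
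\[
\max_\pm\ \mathsf E_\pm\big[\|\hat x-v_\pm\|^2\big]\ge\frac{\ell^2}{4\sqrt{2k+2}}\ \rho\Big(\alpha+\frac{\delta\ell}2\Big)^{k+1}.
\]
\end{theorem}
\begin{proof}
Let $d=(v_--v_+)/\ell$. Choose $r$ such that $r^T(y-v_+)\ge0$ on $X$, with equality exactly on the edge. If $X$ is a segment, take $r=0$. After multiplying $r$ by a large constant, we have
\[
(r\pm\alpha d)^T(y-v_\pm)\ge\alpha\|y-v_\pm\|
\]
at every vertex $y$, and hence on $X$ by convexity. Thus $v_\pm$ is weakly sharp for $F_\pm(x)=r\pm\alpha d+\delta(x-v_\pm)$.

Let $\alpha'=\alpha+\delta\ell/2$ and $H=\sqrt{\alpha'^2+\nu^2}$. In both problems, a sample at $x$ is
\[
r+\delta\Big(x-\frac{v_++v_-}2\Big)+\chi d,\qquad\chi\in\{-H,H\},\qquad\mathsf P_\pm(\chi=H)=\frac{1\pm\alpha'/H}{2}.
\]
Its mean is $F_\pm(x)$ and its variance is $\nu^2$.

Let $m$ be the even number in $\{k,k+1\}$. Given the internal randomness of the method, $\hat x$ is the same function of $\chi_1,\dots,\chi_m$ in both problems. At least $2^m/\sqrt{2m}$ sequences contain equally many signs of each kind. Each of them has probability $(\rho(\alpha')/2)^m$ in both problems. Since $\|\hat x-v_+\|^2+\|\hat x-v_-\|^2\ge\ell^2/2$, the two expectations have sum at least $\ell^2\rho(\alpha')^m/(2\sqrt{2m})$.
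\end{proof}

Given $\lambda<\rho(\alpha)$, take $\delta>0$ so small that $\rho(\alpha+\delta\ell/2)>\lambda$. Then no method has mean-squared error ${\cal O}(\lambda^k)$ on both problems. The base in Theorem~\ref{thm:main} is therefore optimal within the strictly monotone class of \cite[Theorem 2]{YNS}.

\section{Recursive Scaling and Restarts}\label{sec:II}
Since \eqref{fp} may be expensive to solve, we now give a scheme that costs as much per iteration as projected stochastic approximation. It uses a number $G>\alpha$ such that
\begin{equation}\label{G}
\EXP{\|\Phi(x,\xi)\|^2}\le G^2\qquad\text{for all }x\in X.
\end{equation}
Assumption~\ref{as:1} implies $\|F\|\ge\alpha$ on $X$, so $G^2=C^2+\nu^2$ is always admissible.

Let $\epsilon_t=t^{-1/4}$ and $s_1=0$. At iteration $t$, the normalized sample $g_t=\Phi(x_t,\xi_t)/G$ is rescaled to a direction $p_t$ by the rule
\begin{equation}\label{scale}
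\begin{aligned}
&\lambda_t=\frac{\epsilon_t+(1-\epsilon_t)s_t}{2},\qquad b_t=1-\lambda_t+\lambda_t\|g_t\|^2,\qquad p_t=\frac{g_t}{b_t},\\
&d_t=\frac{(1-\epsilon_t)(\|g_t\|^2-1)}{2b_t},\qquad s_{t+1}=\Pi_{[0,1]}(s_t+\epsilon_t^3d_t).
\end{aligned}
\end{equation}
The iterations are grouped into epochs. The first epoch starts at $t_1=1$ from any $x_1\in X$. If epoch $j$ starts at time $t_j$, then during that epoch
\begin{equation}\label{DA}
z_{t+1}=x_{t_j}-\gamma_j\sum_{i=t_j}^tp_i,\qquad x_{t+1}=\Pi_X(z_{t+1}),\qquad\gamma_j=Dj^{-3/2}.
\end{equation}
The epoch ends, and we set $t_{j+1}=t+1$, at the first $t$ for which
\begin{equation}\label{restart}
\sum_{i=t_j}^t\frac{\|x_{i+1}-x_i\|}{\epsilon_i}\ge D.
\end{equation}
In particular, the accumulated directions are never discarded while the iterate is at rest.

\begin{lemma}[Properties of the scaling]\label{lem:scale}
For every sequence $\{g_t\}$ and every $k\ge1$,
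\[
\sum_{t=1}^k(\|p_t\|^2-1)\le3k^{3/4},\qquad\sum_{t=1}^k\log b_t\ge-3k^{3/4}.
\]
Consequently, $\sum_{t\le k}\|p_t\|^2\le4k$ and $\sum_{t\le k}\|p_t\|\le2k$.
\end{lemma}
\begin{proof}
Let $r_t=(\|g_t\|^2-1)/b_t$. Since $\epsilon_t/2\le\lambda_t\le1/2$, we have $|r_t|\le1/\lambda_t$ and $|d_t|\le1/\epsilon_t$. For $s\in[0,1]$, nonexpansiveness of the projection gives
\[
d_t(s-s_t)\le\frac{(s_t-s)^2-(s_{t+1}-s)^2}{2\epsilon_t^3}+\frac{\epsilon_t}2.
\]
We sum by parts, as in \cite{Zin}, and use $\sum_{t\le k}\epsilon_t\le\frac43k^{3/4}$ to obtain
\begin{equation}\label{regret}
\sum_{t=1}^kd_t(s-s_t)\le\frac76k^{3/4}.
\end{equation}
The identities $1/b_t=1-\lambda_tr_t$ and $\|g_t\|^2/b_t=1+(1-\lambda_t)r_t$ imply
\[
\|p_t\|^2-1\le(1-2\lambda_t)r_t=2d_t(1-s_t).
\]
The first claim now follows from \eqref{regret} with $s=1$.

The concave function $l\mapsto\log(1-l+l\|g_t\|^2)$ has derivative $r_t$ at $\lambda_t$. Comparing its values at $\lambda_t$ and $\epsilon_t/2$ gives
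\[
\log b_t\ge\log(1-\epsilon_t/2)+r_t(\lambda_t-\epsilon_t/2)\ge-\epsilon_t+d_ts_t.
\]
The second claim follows from \eqref{regret} with $s=0$.
\end{proof}

Let $\mathcal F_t$ be the $\sigma$-field generated by $\xi_1,\dots,\xi_{t-1}$, and let $\omega_t\triangleq\omega(2D\epsilon_t)$. Define
\[
U_t\triangleq\{u:\|u\|\le1,\ F(x_t)^Tu\ge\alpha-\omega_t\}.
\]
This set is closed and convex, and it is nonempty because $\|F(x_t)\|\ge\alpha$.

\begin{lemma}[A consequence of missing the solution]\label{lem:miss}
Let Assumption~\ref{as:1} hold and fix $k\ge1$. There are $\mathcal F_t$-measurable vectors $u_t\in U_t$ such that $x_{k+1}\ne x^*$ implies $\sum_{t=1}^ku_t^Tp_t\le20k^{3/4}$.
\end{lemma}
\begin{proof}
Let $\mu=2k^{-1/4}$, $u_1=\Pi_{U_1}(0)$ and $u_{t+1}=\Pi_{U_{t+1}}(u_t-\mu p_t)$. Suppose that $x_{k+1}\ne x^*$.

We first count the epochs. In epoch $j$ we have $\|x_{t+1}-x_t\|\le\gamma_j\|p_t\|$. If this epoch ends by time $k$, then \eqref{restart} gives $j^{3/2}\le k^{1/4}\sum_t\|p_t\|$, with the sum taken over the epoch. If $N$ epochs end by time $k$, Lemma~\ref{lem:scale} thus yields $\frac25N^{5/2}\le2k^{5/4}$, so $N\le2\sqrt k$. Hence the number $J$ of epochs that meet $\{1,\dots,k\}$ is at most $3\sqrt k$.

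Consider epoch $j\le J$, and let $q=q_j$ be its last iteration not exceeding $k$. The points $x_q$ and $x_{q+1}$ are not both equal to $x^*$. Indeed, either $q=k$, or \eqref{restart} first holds at $q$, in which case $x_{q+1}\ne x_q$. These two points are the projections of the ends of the segment from $z_{q+1}+\gamma_jp_q$ to $z_{q+1}$. By continuity, the segment contains a point $z$ whose projection $y=\Pi_X(z)$ satisfies
\[
y\ne x^*,\qquad\|y-x_q\|\le D\epsilon_q.
\]
Let $u=(y-x^*)/\|y-x^*\|$. Since \eqref{restart} fails before $q$, we have $\|x_t-x_q\|\le D\epsilon_t$ for $t_j\le t\le q$. Thus $\|x_t-y\|\le2D\epsilon_t$. As $F(y)^Tu\ge\alpha$, we conclude that $u\in U_t$ for all these $t$.

The projection inequality gives $u^T(z-y)\ge0$. Therefore
\[
u^T(z_{q+1}-x^*)\ge\|y-x^*\|-\gamma_j\|p_q\|\ge\|x_{q+1}-x^*\|-2\gamma_j\|p_q\|.
\]
Substituting \eqref{DA}, we obtain
\begin{equation}\label{e1}
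\sum_{t=t_j}^qu^Tp_t\le\frac{\|x_{t_j}-x^*\|-\|x_{q+1}-x^*\|}{\gamma_j}+2\|p_q\|.
\end{equation}
For $t_j\le t<q$ we have $u\in U_{t+1}$, so $\|u_{t+1}-u\|\le\|u_t-\mu p_t-u\|$. Expanding the squares and using $\|u_{t_j}-u\|\le2$ gives
\begin{equation}\label{e2}
\sum_{t=t_j}^q(u_t-u)^Tp_t\le\frac2\mu+\frac\mu2\sum_{t=t_j}^q\|p_t\|^2.
\end{equation}

We add \eqref{e1} and \eqref{e2} over $j\le J$. By summation by parts, the distance terms total at most $D/\gamma_J=J^{3/2}$. By the Cauchy--Schwarz inequality, $\sum_j\|p_{q_j}\|\le\sqrt{4kJ}$. Hence
\[
\sum_{t=1}^ku_t^Tp_t\le J^{3/2}+4\sqrt{kJ}+\frac{2J}\mu+2\mu k\le(7\sqrt3+7)k^{3/4}\le20k^{3/4}.\qedhere
\]
\end{proof}

\begin{theorem}[Optimal rate under a second-moment bound]\label{thm:loop}
Let Assumptions~\ref{as:1} and~\ref{as:2} and relation \eqref{G} hold, and define $\theta>0$ by $\tanh\theta=\alpha/G$. For all $k\ge1$, the scheme \eqref{scale}--\eqref{restart} satisfies
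\[
\frac{\EXP{\|x_{k+1}-x^*\|^2}}{D^2}\le\PR{x_{k+1}\ne x^*}\le\Big(1-\frac{\alpha^2}{G^2}\Big)^{k/2}\exp\left((3+22\theta)k^{3/4}+\frac{\alpha}{G^2-\alpha^2}\sum_{t=1}^k\omega_t\right).
\]
Here $\sum_{t\le k}\omega_t=o(k)$, and this sum is at most $\frac83LDk^{3/4}$ if $F$ is $L$-Lipschitz. Almost surely, $x_k=x^*$ for all sufficiently large $k$.
\end{theorem}
\begin{proof}
Let $\|u\|\le1$ and $r=\|p\|$. As in \eqref{k1}, convexity gives
\[
\exp(-\theta u^Tp)\le\frac{\sinh(\theta r)}{r}\Big(\frac{h(\theta r)}\theta-u^Tp\Big).
\]
The function $h(\theta r)/\theta$ is positive, increasing and concave in $r^2$. Its tangent at $r^2=1$ is therefore an upper bound of the form $A+Br^2$, with $A,B\ge0$ and $A+B=\coth\theta$.

The derivative of $\log(\sinh(\theta r)/r)$ with respect to $r^2$ is $(h(\theta r)-1)/(2r^2)$, which is decreasing by \eqref{h1}. Its value at $r=1$ is $\beta\triangleq(h(\theta)-1)/2\in[0,\theta/2]$. Hence $\sinh(\theta r)/r\le\sinh\theta\,\exp(\beta(r^2-1))$.

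With the vectors $u_t$ of Lemma~\ref{lem:miss}, these bounds give
\[
V_t\triangleq b_t\exp\big(-\theta u_t^Tp_t-\beta(\|p_t\|^2-1)\big)\le\sinh\theta\,\Big(Ab_t+B\frac{\|g_t\|^2}{b_t}-u_t^Tg_t\Big).
\]
The identity $(1-l+lv)(l+(1-l)v)=v+l(1-l)(v-1)^2$ shows that $\|g_t\|^2/b_t\le\lambda_t+(1-\lambda_t)\|g_t\|^2$. Since $\lambda_t$ is $\mathcal F_t$-measurable, \eqref{G} implies that both $b_t$ and $\|g_t\|^2/b_t$ have conditional mean at most one. Using $u_t\in U_t$, we get
\[
\EXP{V_t\mid\mathcal F_t}\le\cosh\theta-\frac{\alpha-\omega_t}{G}\sinh\theta=\sqrt{1-\frac{\alpha^2}{G^2}}\,\Big(1+\frac{\alpha\,\omega_t}{G^2-\alpha^2}\Big).
\]
If $x_{k+1}\ne x^*$, then Lemmas~\ref{lem:scale} and~\ref{lem:miss} give
\[
\prod_{t=1}^kV_t\ge\exp\big(-(3+20\theta+3\beta)k^{3/4}\big)\ge\exp\big(-(3+22\theta)k^{3/4}\big).
\]
Markov's inequality now proves the stated bound. Uniform continuity gives $\omega_t\to0$, and in the Lipschitz case $\omega_t\le2LDt^{-1/4}$. The last assertion follows from the Borel--Cantelli lemma.
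\end{proof}

To see that this base is optimal, apply Theorem~\ref{thm:lower} on a segment with $\delta=0$ and $\nu^2=G^2-\alpha^2$. Every sample then has norm $G$, and $\rho(\alpha)=\sqrt{1-\alpha^2/G^2}$.

\section{Concluding Remarks}\label{sec:conc}
For stochastic VIs with a unique weakly sharp solution, we replaced the ${\cal O}(1/k)$ rate of \cite{YNS} by the rate $(1+\alpha^2/\nu^2)^{-k/2+o(k)}$, and almost-sure convergence by exact identification of the solution. The base is the best possible, and it is attained without knowledge of $\alpha$.

Our optimality statements concern the base of the exponential. We have not optimized the $o(k)$ terms, which can dominate for moderate $k$. The first scheme is optimal in its use of samples, but we make no claim about its running time. The second is inexpensive, and its base is optimal for the second-moment model. We do not know whether an equally inexpensive scheme can attain $\rho(\alpha)$ under the variance bound alone.

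\end{document}
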